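# The Four Thresholds for Recovering a Hidden Community under Edge Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community of about $K=n^{1-o(1)}$ vertices with edge probability $p$ is hidden in a random graph with $n$ vertices, edge probability $q$ and mean degree $d=nq$. Belief propagation is known to recover it when $\lambda=K^2(p-q)^2/((n-K)q)$ exceeds $1/e$. We determine how this threshold changes when an adversary may delete $bn$ edges, none of them inside the community. For constant $p/q$, the threshold is $1/e$ if $b\ll1$, it is $1$ if $1\ll b\ll d^{1/2}$, it is $3$ if $d^{1/2}\ll b\ll d^{3/4}$, and it is $4$ if $b\gg d^{3/4}$. Above each value, a polynomial-time algorithm misclassifies $o(K)$ vertices against every adversary, and attains exact recovery down to the information limit. Below each of the last three values, we construct an adversary whose output cannot be distinguished from an Erdős–Rényi graph by polynomials of degree $n^{1/10}$. Low-degree hardness below $1/e$ was already known. The deletions do not change the information limits, so their cost is entirely computational.

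## 1. Introduction

The planted dense subgraph model is a basic test case for algorithms that look for a small community in a large network. We study it together with an adversary who removes edges outside the community.

**Definition 1** (Planted dense subgraph model with deletions). Each vertex of $[n]$ belongs to the community $C^*$ independently with probability $K/n$. Given $C^*$, the graph $G$ has independent edges, with probability $p$ for pairs inside $C^*$ and $q<p$ for all other pairs. A *$b$-adversary* sees $(C^*,G)$ and deletes at most $bn$ edges, none with both ends in $C^*$. It may be randomized and computationally unbounded. The estimator knows $n,K,p,q,b$ and sees the remaining graph $\tilde G$.

**Definition 2** (Recovery). An estimator $\hat C$ achieves *weak recovery* if $|\hat C\triangle C^*|/K\to0$ in probability. It achieves *exact recovery* if $\mathbb P\{\hat C=C^*\}\to1$.

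Throughout the paper,
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q},\qquad \theta=\sqrt\lambda,\qquad d=nq,\qquad \rho=K/n .$$

For $b=0$ and slightly sublinear $K$, Hajek, Wu and Xu [1] proved that belief propagation achieves weak recovery if $\lambda>1/e$, and that no local algorithm does otherwise. They also showed that linear message passing requires the Kesten–Stigum condition $\lambda>1$. Their gain over Kesten–Stigum starts from a slight excess in the degrees of community vertices. Deleting outside edges can only make the community denser relative to its competitors, yet it can erase that excess. This raises the following question: *how many deletions does the threshold $1/e$ survive, and what replaces it?*

We answer the question for constant $p/q$, with hardness measured by low-degree polynomials.

| Budget | Threshold for $\lambda$ | Algorithm |
|---|---|---|
| $b\ll 1$ | $1/e$ | bounded message passing |
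| $1\ll b\ll d^{1/2}$ | $1$ | semidefinite program for an eigenvector |
| $d^{1/2}\ll b\ll d^{3/4}$ | $3$ | semidefinite program for a pair of vectors |
| $b\gg d^{3/4}$ | $4$ | semidefinite program for a dense subgraph |

The graph has about $nd/2$ edges, so all three transitions occur while a vanishing fraction of the edges is deleted. We do not determine the threshold when $b$ has exactly the order $1$, $d^{1/2}$ or $d^{3/4}$.

The constants can be explained as follows. Let $B$ be the centered adjacency matrix, scaled so that its noise has norm $2$. Let $v$ be the normalized indicator of $C^*$. Then $Bv\approx\theta v+g$, where the unit vector $g$ records the fluctuations in the number of edges from each outside vertex to $C^*$.

- With $b\gg1$, the adversary can equalize expected degrees. The eigenvalue $\theta+1/\theta>2$ survives when $\theta>1$.
- With $b\gg d^{1/2}$, it can reshape the outside graph so that $Bg\approx v-\theta g$. What survives is $\|Bv\|\approx\sqrt{\lambda+1}$, which exceeds $2$ when $\lambda>3$.
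- Removing $g$ costs each community vertex about $d^{3/4}$ edges, and a constant fraction of the other vertices must lose as many to conceal this. After that, only $v^\top Bv\approx\theta$ survives.

The main work is in the converse. We realize these strategies by a configuration model with colored half-edges, and show that it can be obtained from $G$ by deletions alone. We then bound its low-degree likelihood ratio using a finite transfer matrix.

## 2. Related work

The constant $1/e$ appears in the work of Deshpande and Montanari [5] on cliques and of Montanari [4] on sparse graphs. Sohn and Wein [6] proved that, for $\lambda<1/e$ and no adversary, low-degree polynomials do not asymptotically improve on the trivial estimator. This is the converse for the first row of the table. The information limits were found in [2]. Semidefinite programming was analyzed up to constant factors in [3].

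Monotone adversaries for planted subgraphs were studied in [7, 8]. Moitra, Perry and Wein [9] showed that they strictly raise the information threshold for two balanced communities. For one community, the reductions in [10, 11] give hardness for semirandom and degree-equalized models, without sharp constants. Algorithms that tolerate a small number of corruptions down to the Kesten–Stigum threshold appear in [12, 13]. Robust approximate message passing appears in [14]. To our knowledge, the dependence of the threshold on the budget, and the value $3$, have not appeared before.

Several ingredients have precedents. Planting an eigenvector inside the bulk of the spectrum is due to Bandeira, Kunisky and Wein [17]. Bandeira, Banks, Kunisky, Moore and Wein [18] carried this out in regular graphs with equitable partitions, and found the factor $4$ relative to Kesten–Stigum. Their low-degree bound for that planting is for a Gaussian analogue. Our first adversary produces essentially a degree-balanced block model, for which low-degree bounds go back to [19]. Colored configuration models appear in [20]. We use Grothendieck's inequality as in [16], and a truncated eigenvector as a witness as in [15].

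## 3. Main results

We work in the following regime. It contains the phase diagram of [1], where $K=\Theta(n/\log n)$.

**Assumption 1.** As $n\to\infty$, $\lambda>0$ and $p/q>1$ are constants, $d/\log n\to\infty$, and $d=n^{o(1)}$.

Under this assumption $\rho\asymp d^{-1/2}$. The conditions on $d$ therefore say that $n^{1-o(1)}\le K=o(n/\sqrt{\log n})$. Constants may depend on $\lambda$ and $p/q$.

### 3.1. Upper bounds

**Theorem 1.** Suppose Assumption 1 holds. In each of the following cases, a polynomial-time algorithm achieves weak recovery against every $b$-adversary:

- (i) $\lambda>1/e$ and $b=o(1)$;
- (ii) $\lambda>1$ and $b=o(d^{1/2})$;
- (iii) $\lambda>3$ and $b=o(d^{3/4})$;
- (iv) $\lambda>4$ and $b$ is arbitrary.

The same holds for any fixed $C^*$ with $\big||C^*|-K\big|<\sqrt{3K\log n}$.

Let $A$ and $\tilde A$ be the adjacency matrices of $G$ and $\tilde G$, and put
$$B=(A-q\mathbf 1\mathbf 1^\top)/\sqrt d,\qquad \tilde B=(\tilde A-q\mathbf 1\mathbf 1^\top)/\sqrt d .$$
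We first find a small set $U$ containing a constant fraction of $C^*$. This is done by Algorithm 1 in case (i) and by Algorithm 2 otherwise. Algorithm 3 then completes the recovery. The constants $T,s_T,C_0,\delta$, the functions $f_t$, and a slowly growing $L$ are specified in Section 5.

> **Algorithm 1** (Bounded message passing).
> 1. Set $f_0\equiv1$ and $\tilde h^1=\tilde B\mathbf 1$.
> 2. For $1\le t<T$, set $\tilde h^{t+1}=\tilde Bf_t(\tilde h^t)-\overline{f_t'(\tilde h^t)}\,f_{t-1}(\tilde h^{t-1})$. Functions act entrywise, and the bar denotes the average of the entries.
> 3. Return $U=\{i:\tilde h^T_i\ge s_T-3/2\}$.

> **Algorithm 2** (Semidefinite program).
> 1. Let $U_0$ be the $\lceil n/L\rceil$ vertices of smallest degree in $\tilde G$. Set $(\beta,\gamma)=(1,1)$ in case (ii), and $(\beta,\gamma)=(0,\sqrt{1+1/\lambda})$ in case (iii). In case (iv), set $\gamma=1$ and $U_0=\emptyset$, and force every $y_i$ below to be zero.
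> 2. Over vectors $x_i,y_i$, with $u_i=x_i+\beta y_i$ and $v_i=x_i+y_i$, maximize
> $$\mathrm{val}_{\tilde B}=\sum_{i,j}\tilde B_{ij}\langle u_i,v_j\rangle-\gamma\sum_i\|u_i\|^2-\gamma^{-1}\sum_i\|v_i\|^2$$
> subject to $x_i=0$ for $i\in U_0$ and
> $$0\le\langle x_i,x_j\rangle\le1,\qquad \|y_j\|\le L\sqrt\rho,\qquad |\langle x_i,y_j\rangle|\le L\sqrt\rho\,\|x_i\|^2,$$
> $$\textstyle\sum_i\|x_i\|^2\le2K,\qquad\sum_i\|y_i\|^2\le C_0K .$$
> 3. Return $U=U_0\cup\{i:\|x_i\|^2\ge\delta\}$.

> **Algorithm 3** (Cleanup).
> 1. Do the following for $\delta'=\delta$ and then for $\delta'=\delta/2$, with $k=\lfloor\delta'K\rfloor$. Maximize $\langle\tilde B,X\rangle$ over $X\succeq0$ supported on $U\times U$, subject to $0\le X_{ij}\le1$, $\operatorname{tr}X\le k$ and $\sum_jX_{ij}\le kX_{ii}$. Replace $U$ by $\{i:X_{ii}\ge\delta'/4\}$.
> 2. Return the set $\hat C$ of vertices having at least $|U|(p+q)/2$ neighbors in $U$ in the graph $\tilde G$.

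We treat the programs as solved exactly. Errors of inverse polynomial size do not affect the proofs.

Weak recovery can be upgraded despite the adversary. Put $\tau^*=(p-q)/\log(p/q)$ and $I=\tau^*\log(\tau^*/q)-\tau^*+q$.

**Theorem 2.** In each case of Theorem 1, if $\liminf KI/\log n>1$, then a polynomial-time algorithm achieves exact recovery against every $b$-adversary.

For $|C^*|=K$, the same condition with $\ge$ is necessary even without an adversary [1, Appendix B; 2].

### 3.2. Lower bounds

For laws $\mathbb P$ and $\mathbb Q$ on graphs, define
$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup_f\frac{\mathbb E_{\mathbb P}f}{\sqrt{\mathbb E_{\mathbb Q}f^2}},$$
where $f$ ranges over nonzero polynomials of degree at most $D$ in the edge indicators.

**Theorem 3** (Converse for low-degree polynomials). Suppose Assumption 1 and one of the following hold:

- (I) $\lambda<1$ and $b\to\infty$;
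- (II) $\lambda<3$ and $b/d^{1/2}\to\infty$;
- (III) $\lambda<4$ and $b/d^{3/4}\to\infty$.

Then there are a $b$-adversary and a number $q_0\le q$ such that the law $\mathbb P$ of $\tilde G$ satisfies
$$\mathrm{Adv}_D\big(\mathbb P,\mathcal G(n,q_0)\big)=O(1),\qquad D=\lfloor n^{1/10}\rfloor .$$
Moreover, any algorithm achieving weak recovery against this adversary yields, with polynomial overhead, a test between $\mathbb P$ and $\mathcal G(n,q_0)$ whose error probabilities tend to zero.

**Remark 1.** Theorem 3 is unconditional as stated. To conclude that all polynomial-time algorithms fail, one needs the hypothesis that bounded advantage excludes efficient tests for this pair of laws. This is the usual low-degree heuristic [18, 19]. It is unproved, and some general formulations of it have counterexamples [23].

## 4. Testing problem on a colored configuration model

This section defines a random multigraph $\mathcal M$ and bounds its advantage. Section 5.4 shows that an adversary can produce it. We call a probability *negligible* if it is at most $\exp(-n^{1/6})$ for large $n$. The square root of a negligible probability, multiplied by $n^{O(D)}$, tends to zero.

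### 4.1. The model

Fix a case of Theorem 3. By decreasing the budget, we may assume $b\le d^{4/5}$. Fix a constant $\phi\in(0,1)$, with $\lambda<3\phi$ in case II and $\lambda<4\phi$ in case III. Set
$$\bar p=-\log(1-p),\quad \bar q=-\log(1-q),\quad r=\bar q\,(1-b/d),\quad q_0=1-e^{-r},\quad m=nr/\phi .$$
Let $L\to\infty$ so slowly that $\log L=o(b/d^{1/2})$ in case II and $\log L=o(b/d^{3/4})$ in case III.

Outside vertices carry *marks* in $[J]$. In cases I and III, put $J=1$ and $g_1=0$. In case II, $J$ is a large constant, chosen in Lemma 1. Let $Z$ be standard normal, and cut the line into consecutive intervals $I_1,\dots,I_J$ of equal probability. Define $\chi>0$ and $g_a$ by
$$\mathbb E[Z\mid Z\in I_a]=\chi g_a,\qquad J^{-1}\textstyle\sum_ag_a^2=1 .$$
Then $\sum_ag_a=0$, and $\chi\to1$ as $J\to\infty$.

Each vertex has half-edges, called *slots*. The *color* of a slot specifies the kinds of vertices at its two ends. The colors are $11$, $10$, $01$, and the *outer* colors $(a,a',\pm)$ for $a,a'\in[J]$. Reversal $c\mapsto\bar c$ fixes $11$, exchanges $10$ and $01$, and sends $(a,a',\pm)$ to $(a',a,\mp)$. Define a reversal-invariant law $\pi$ on colors by
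$$\pi_{11}=\rho^2\bar p/r,\qquad \pi_{10}=\pi_{01}=\rho-\pi_{11},\qquad \pi_{(a,a',\pm)}=\frac{\pi_{00}}{2J^2}\Big(1-\frac{\theta g_ag_{a'}}{\sqrt d}\Big),$$
where $\pi_{00}=1-2\rho+\pi_{11}$. Put $\varpi=\pi_{01}/(1-\rho)\sim\rho$. Let $Q_a$ be $\pi$ conditioned on the outer colors with first entry $a$.

For a law $Q$ on a set of bounded size, consider exchangeable laws of $(c_1,\dots,c_N)$ with all marginals $Q$ and with density in $[1/L,L]$ relative to $Q^{\otimes N}$. The *balanced law* is one that minimizes
$$\max_f\ \frac{\operatorname{var}\big(\sum_jf(c_j)\big)}{N\operatorname{var}_Qf}.\tag{1}$$
The minimum is at most $1$. By Lemma 6 in Appendix A, it tends to zero when $N\min_cQ(c)\to\infty$.

Independently, each vertex draws a label $\sigma_i\sim\mathrm{Bern}(\rho)$ and an independent number $N\sim\mathrm{Pois}(m)$ of slots. A community vertex colors each slot independently, $11$ with probability $\pi_{11}/\rho$ and $10$ otherwise. An outside vertex proceeds in three steps.

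1. It chooses which slots have color $01$. The indicators are $\mathrm{Bern}(\varpi)$. They are independent in cases I and II, and balanced in case III. Let $X$ be their sum.
2. In case II, let $F$ be the distribution function of $\mathrm{Binom}(N-1,\varpi)$. The vertex draws $V$ uniformly from $[F(X-1),F(X)]$ and takes the mark $a=\lceil JV\rceil$. With probability $1/L$, and always if $N=0$, it takes a uniform mark instead.
3. It colors its other $N-X$ slots with marginal law $Q_a$. The colors are independent in cases I and III, and balanced in case II.

In case II, conditioning on a given slot being outer makes $X$ have law $\mathrm{Binom}(N-1,\varpi)$, so the mark is uniform. Consequently, in all three cases,
$$\text{given }N,\text{ the colors at a vertex are exchangeable and each has law exactly }\pi.\tag{2}$$

For $c\ne11$ let $M_c=\lceil nm\pi_c/\phi\rceil$, so that $n\le M_c\le n^{1+o(1)}$. Give the slots of color $c$ distinct uniformly random indices in $[M_c]$. Join a slot of color $c$ to a slot of color $\bar c$ when their indices agree. Discard loops, unmatched slots, and slots of color $11$. Finally, put an independent $\mathrm{Pois}(\bar p)$ number of edges on each pair of community vertices. This defines $\mathcal M$.

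If some color has more than $M_c$ slots, let $\mathcal M$ be empty. By Bernstein's inequality, this *overflow* has negligible probability.

### 4.2. The transfer matrix

On $L^2(\pi)$, let $(\Pi f)(c)=f(\bar c)$. On the subspace $1^\perp$, define a symmetric operator $\Sigma_N$ by
$$\langle f,\Sigma_Nf'\rangle=\mathbb E[f(c_1)f'(c_2)\mid\text{the vertex has }N\text{ slots}].$$

**Lemma 1.** For a suitable $J$, there are an orthonormal basis of $1^\perp$, a diagonal matrix $S$ with entries in $\{1,\sqrt d\}$, and a fixed matrix $R$ of spectral radius less than one, such that
$$\mathbb E\,\big\|S^{-1}\sqrt d\,\Pi\,\Sigma_{N+2}\,S-R\big\|^2\to0,\qquad N\sim\mathrm{Pois}(m).$$

*Proof.* By (2), $\|\Sigma_N\|\le1$. Also $\mathbb P\{|N-m|>m^{2/3}\}$ is smaller than every power of $1/d$. It therefore suffices to find the limit along any sequence $N\sim m\sim d/\phi$.

The basis consists of the following functions.

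- $\mathsf x$ is the standardized label of the slot's owner.
- $\mathsf u_1,\dots,\mathsf u_{J-1}$ are supported on outer colors, have mean zero, and depend only on the owner's mark $a$. We take $\mathsf u_1=g_a/\sqrt{\pi_{00}}$.
- $\mathsf y$ is proportional to $\mathbf 1_{\{c=01\}}-\varpi$ on slots of outside vertices, and is zero on $11$ and $10$.
- $\mathsf y_*$ is supported on $\{11,10\}$.
- The remaining functions span the space $\mathcal V$ of functions on outer colors with mean zero under every $Q_a$.

Let $S$ equal $1$ on $\mathsf x$ and the $\mathsf u_j$, and $\sqrt d$ on the other basis functions. The matrix in the lemma is the product $(\sqrt d\,S^{-1}\Pi S^{-1})(S\Sigma_NS)$.

The definition of $\pi$ gives
$$\sqrt d\,\langle\mathsf x,\Pi\mathsf x\rangle=\frac{\sqrt d\,\rho(\bar p/r-1)}{1-\rho}\to\theta,\qquad \langle\mathsf u_j,\Pi\mathsf x\rangle=0,\qquad \sqrt d\,\langle\mathsf u_j,\Pi\mathsf u_k\rangle=-\theta\,\mathbf 1_{\{j=k=1\}}.$$
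Furthermore, $\Pi\mathsf x=\mathsf y+o(1)$ and $\Pi\mathsf u_j=\mathsf v_j+o(1)$ in $L^2(\pi)$, for orthonormal functions $\mathsf v_j\in\mathcal V$. We include the $\mathsf v_j$ in the basis.

We now compute $\Sigma_N$. The two slots have the same owner, so $\Sigma_N\mathsf x=\mathsf x$ and $\langle\mathsf u_j,\Sigma_N\mathsf u_k\rangle\to\mathbf 1_{\{j=k\}}$. Community slots are independent, so $\Sigma_N\mathsf y_*=0$. A function in $\mathcal V$ has mean zero given steps 1 and 2. Hence $\Sigma_N$ has no entries between $\mathcal V$ and the other basis functions.

For a unit vector $f$,
$$\langle f,\Sigma_Nf\rangle=\frac{\mathbb E\big(\sum_jf(c_j)\big)^2-N}{N(N-1)} .$$
By (1), $d\langle\mathsf y,\Sigma_N\mathsf y\rangle\to-\phi$ in case III, and $d\,\Sigma_N\to-\phi\,\mathrm{Id}$ on $\mathcal V$ in case II. In the other cases these entries vanish by independence.

For the last entries, take case II and condition on slot 1 being outer. Let $\zeta$ be the standardized value of $X\sim\mathrm{Binom}(N-1,\varpi)$. Given $X$ and the mark, $\mathsf y(c_2)$ has mean $\zeta/\sqrt{(1-\rho)(N-1)}$. The pair $(\zeta,a)$ converges in law to $Z$ and the index of its interval, and $\mathbb E\zeta^2=1$. Therefore
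$$\sqrt d\,\langle\mathsf u_j,\Sigma_N\mathsf y\rangle\to\chi\sqrt\phi\,\mathbf 1_{\{j=1\}} .$$

Both factors thus converge, and we let $R$ be the product of the limits. The first limit vanishes outside the span of $(\mathsf x,\mathsf u_1,\dots;\mathsf y,\mathsf v_1,\dots)$. So the nonzero eigenvalues of $R$ are those of
$$\begin{pmatrix}\Theta&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}\begin{pmatrix}\mathrm{Id}&\Gamma\\ \Gamma^\top&-\Omega\end{pmatrix},$$
with $J\times J$ blocks given below. Eliminating the first half of an eigenvector shows that each eigenvalue $z$ satisfies
$$\det\big[z^2\,\mathrm{Id}-z(\Theta+\Gamma+\Gamma^\top)+\Gamma^\top\Gamma+\Omega\big]=0 .$$

In case I, $(\Theta,\Gamma,\Omega)=(\theta,0,0)$. The roots are $0$ and $\theta<1$.

In case III, $(\Theta,\Gamma,\Omega)=(\theta,0,\phi)$. Since $\lambda<4\phi$, the roots of $z^2-\theta z+\phi$ have modulus $\sqrt\phi<1$.

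In case II, $\Theta=\operatorname{diag}(\theta,-\theta,0,\dots,0)$ and $\Omega=\operatorname{diag}(0,\phi,\dots,\phi)$. The only nonzero entry of $\Gamma$ is $\Gamma_{21}=\chi\sqrt\phi$. The determinant equals
$$(z^2+\phi)^{J-2}\big[(z^2-\theta z+\chi^2\phi)(z^2+\theta z+\phi)-\chi^2\phi z^2\big].$$
At $\chi=1$ the bracket is $(z^2+\phi)^2-(\lambda+\phi)z^2$. All its roots have modulus $\sqrt\phi$, because $\lambda+\phi<4\phi$. By continuity, they stay inside the unit disc when $J$ is large. ∎

### 4.3. Moments of the edge multiplicities

Let $\mathcal A_e$ be the multiplicity of the pair $e$ in $\mathcal M$. For a loopless multigraph $H$ with multiplicities $H_e$, put $|H|=\sum_eH_e$ and $H!=\prod_eH_e!$. The vertices of $H$ are those of positive degree. Write $(x)_i$ for the falling factorial.

The Charlier polynomials
$$P_j(x)=r^{j/2}\sum_{i=0}^j\binom ji(-1)^{j-i}(x)_i\,r^{-i}$$
form an orthogonal basis for $\mathrm{Pois}(r)$, with $\mathbb EP_j^2=j!$. Define
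$$\kappa(H)=\mathbb E\prod_eP_{H_e}(\mathcal A_e),\qquad \|\kappa\|^2=\sum_{|H|\le3D}\frac{\kappa(H)^2}{H!}.$$

We express $\kappa$ through two auxiliary objects. First, for each pair $\{c,\bar c\}$ with $c\ne11$, let $Y_c=Y_{\bar c}$ be an independent Gamma variable of shape $M_c+1$. Define a random function on colors by
$$\xi(c)=\frac{nm\pi_c}{\phi\,Y_c},\qquad \xi(11)=1 .$$
Second, let $X_{ic}$ be the number of slots of color $c$ at vertex $i$. Introduce indeterminates $\psi_i(c)$, and define a linear functional on polynomials in them by
$$\tilde{\mathbb E}\prod_{i,c}\psi_i(c)^{k_{ic}}=\prod_i\mathbb E\prod_c\frac{(X_{ic})_{k_{ic}}}{(m\pi_c)^{k_{ic}}}.$$
This functional factorizes over vertices. It need not be positive. With inner products taken in $L^2(\pi)$, put
$$\kappa_\xi(H)=r^{|H|/2}\,\tilde{\mathbb E}\prod_{i<j}\big(\langle\psi_i,\xi\,\Pi\psi_j\rangle-1\big)^{H_{ij}}.\tag{3}$$

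**Lemma 2.** The law $\mathbb P'$ of the simple graph underlying $\mathcal M$ satisfies
$$\mathrm{Adv}_D(\mathbb P',\mathcal G(n,q_0))\le\mathbb E_\xi\|\kappa_\xi\|+o(1).$$

*Proof.* Independent $\mathrm{Pois}(r)$ multiplicities have underlying graph $\mathcal G(n,q_0)$. A polynomial of degree $D$ in this graph is a sum of bounded functions of at most $D$ multiplicities. The law of $\mathcal M$ is a finite mixture of products of Poisson laws and point masses, so it has a square-integrable density. By Parseval's identity and Cauchy–Schwarz, $\mathrm{Adv}_D^2$ is at most the sum of $\kappa(H)^2/H!$ over all $H$ supported on at most $D$ pairs.

The product $\prod_e(\mathcal A_e)_{H_e}$ counts the ways to realize the edges of $H$ by distinct edges of $\mathcal M$. In the absence of overflow, $k$ given disjoint pairs of slots of colors $c,\bar c$ are all joined with probability
$$\frac1{(M_c)_k}=\mathbb E\,Y_c^{-k}=\mathbb E\Big(\frac{r\,\xi(c)}{m^2\pi_c}\Big)^k.\tag{4}$$
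Edges inside the community are also accounted for by the weight $r\xi(c)/(m^2\pi_c)$ per pair of slots. Indeed, at a community vertex, $X_{i,11}$ is Poisson with mean $m\pi_{11}/\rho$ and is independent of everything else, and $r\pi_{11}/\rho^2=\bar p$.

We have $1/(M_c)_k\le(e/n)^k$, $r/(m^2\pi_{11})=O(1/n)$ and $\mathbb E(N)_k=m^k$. Every factorial moment is therefore at most $(Cm^2/n)^{|H|}$. It follows that $\kappa(H)^2\le n^{-(1-o(1))|H|}$ uniformly in $H$. The terms with $|H|>3D$ contribute at most
$$n^{2D}\sum_{k>3D}\frac{(Dn^{-1+o(1)})^k}{k!}=o(1).$$

For $|H|\le3D$, summing (4) over the choices of colors and slots gives
$$\mathbb E\prod_e(\mathcal A_e)_{H_e}=\mathbb E_\xi\,\tilde{\mathbb E}\prod_{i<j}\big(r\langle\psi_i,\xi\,\Pi\psi_j\rangle\big)^{H_{ij}},$$
apart from the contribution of overflow. By Cauchy–Schwarz, that contribution is at most $n^{O(D)}$ times the square root of a negligible probability. There are $n^{O(D)}$ such $H$. The formula for $P_j$ now gives $\|\kappa-\mathbb E_\xi\kappa_\xi\|=o(1)$, and the triangle inequality finishes the proof. ∎

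### 4.4. Upper bound on the advantage

**Lemma 3.** $\mathbb E_\xi\|\kappa_\xi\|=O(1)$.

*Proof.* Call $\xi$ *good* if $\max_c|\xi(c)-1|\le n^{-2/5}$, and put $\Delta=\langle1,\xi-1\rangle$. Steps 1–3 show that, uniformly over good $\xi$,
$$\|\kappa_\xi\|^2\le C\exp(n^2r\Delta^2/2).\tag{5}$$

*Step 1: vertex tensors.* Drop the vertex index and put $t=\langle1,\psi\rangle-1$. For functions $f_1,\dots,f_k$ on colors, let
$$\varphi(N)=\mathbb E\Big[\prod_{j\le k}f_j(c_j)\ \Big|\ N+k\text{ slots}\Big].$$
The Poisson identity $\mathbb E[(N)_ku(N)]=m^k\,\mathbb Eu(N+k)$ gives $\tilde{\mathbb E}\prod_j\langle f_j,\psi\rangle=\mathbb E\varphi(N)$. Each further factor $\langle1,\psi\rangle$ shifts $N$ by one. Writing $\nabla$ for the forward difference, we obtain
$$\tilde{\mathbb E}\Big[t^l\prod_j\langle f_j,\psi\rangle\Big]=\mathbb E\nabla^l\varphi(N),\qquad \sum_{l\ge0}\frac{m^l}{l!}\big(\mathbb E\nabla^l\varphi(N)\big)^2=\mathbb E\varphi(N)^2.\tag{6}$$
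The second identity is Parseval's identity for $\mathrm{Pois}(m)$.

Let $\Psi=(1,\psi)$, where $\psi$ is written in the basis formed by the constant function and the basis of Lemma 1. Define
$$\mathbf M=\sqrt{nr}\,\big((-1)\oplus\xi\,\Pi\big),\qquad T_{k,l}=\sqrt{(nr)^l/l!}\ \tilde{\mathbb E}\big[\Psi^{\otimes k}t^l\big].$$
Each edge contributes the factor $n^{-1/2}\Psi_i^\top\mathbf M\Psi_j$ to (3). We need three properties.

(a) If $k\le1$ and $l\ge1$, then $T_{k,l}=0$. This holds because $\varphi$ is constant, by (2).

(b) $\sum_l\|T_{k,l}\|_F^2\le(Cd)^k$. This follows from (6), since $nr\le m$ and $\min_c\pi_c\asymp1/d$.

(c) There are a constant $\tau<1$ and an operator norm $\|\cdot\|_*$ such that $\sum_l\|\mathbf MT_{2,l}\|_*^2\le\tau$. The norm comes from a change of basis with condition number $d^{O(1)}$.

To prove (c), first take $\xi\equiv1$. By (2) and (6), $\mathbf MT_{2,l}=\sqrt{(nr)^l/l!}\ \mathbb E\nabla^l\mathbf R(N)$, where
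$$\mathbf R(N)=\sqrt{nr}\begin{pmatrix}-1&-1\\1&1\end{pmatrix}\oplus\sqrt{nr}\,\Pi\,\Sigma_{N+2}.$$
The first block is nilpotent, so a change of basis with condition number $O(d)$ makes it $o(1)$. Conjugate the second block by $S$, and then by a fixed matrix that makes $\|R\|<1$. By Lemma 1, the term $l=0$ has norm at most $\|R\|+o(1)$. By (6), the terms $l\ge1$ sum to at most the total variance of the entries, which is $o(1)$. Restoring a good $\xi$ changes the sum by $n^{-2/5+o(1)}$. This proves (c).

*Step 2: removing leaves.* Formula (3) is multiplicative over components. A component consisting of one simple edge has coefficient $\sqrt r\Delta$. Such components contribute a factor of at most $\exp(n^2r\Delta^2/2)$ to $\|\kappa_\xi\|^2$. Assume from now on that $H$ has none.

Let $j$ be a leaf attached to $i$. Applying $\tilde{\mathbb E}$ at $j$ replaces $\langle\psi_i,\xi\,\Pi\psi_j\rangle-1$ by $t_i+\langle\psi_i,\xi-1\rangle$. Expand the product over all leaves, and call a leaf *kept* if it takes the second term. Write $\kappa_\xi(H)=\sum_{\mathcal K}a_{H,\mathcal K}$, where $\mathcal K$ is the set of kept leaves. Since $\sum_{\mathcal K}D^{-|\mathcal K|}\le e^3$,
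$$\kappa_\xi(H)^2\le e^3\sum_{\mathcal K}D^{|\mathcal K|}a_{H,\mathcal K}^2 .$$

Delete the leaves that are not kept. Let $F$ be the remaining multigraph, $k_v$ the degree of $v$ in $F$, and $l_v$ the number of leaves deleted at $v$. By (a), the term vanishes unless $k_v\ge2$ whenever $l_v\ge1$. In a nonzero term, the vertices of degree one in $F$ are therefore exactly the kept leaves. We have
$$a_{H,\mathcal K}=n^{-|H|/2}\,Z(F,l)\prod_v\sqrt{l_v!}\,.$$
Here $Z(F,l)$ is the tensor contraction with $\mathbf M$ on every edge, $T_{k_v,l_v}$ at each vertex of degree at least two, and the vector $(0,1-1/\xi)$ at each kept leaf. This last vector has norm $O(n^{-2/5})$.

Split $F$ into cycle components and paths whose interior vertices have degree two and whose ends do not. A cycle contributes the trace of a product of matrices $\mathbf MT_{2,l_v}$. A path contributes such a product times $\mathbf M$. Its entries are at most $d^{O(1)}\prod_v\|\mathbf MT_{2,l_v}\|_*$, and we charge the factor $d^{O(1)}$ to an end of the path.

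At most $\prod_vn^{l_v}/l_v!$ pairs $(H,\mathcal K)$ give the same $(F,l)$, and $H!=F!$. Summing over $l$ with (b) and (c) bounds the total contribution of $F$ by
$$e^3\,\frac{n^{-|F|}}{F!}\,C^{\mathrm{cyc}(F)}\prod_vw_{k_v},\tag{7}$$
where $\mathrm{cyc}(F)$ counts cycle components and
$$w_1=Dn^{-4/5+o(1)},\qquad w_2=\tau,\qquad w_k=d^{Ck}\quad(k\ge3).$$

*Step 3: counting.* The cycles of length $j\ge2$, weighted by $1/F!$, number at most $n^j/(2j)$. Cycle components thus contribute a factor of at most $\exp(C\sum_j\tau^j/(2j))=O(1)$. It remains to sum (7) without the factor $C^{\mathrm{cyc}(F)}$.

Fix $s$ vertices and degrees $k_1,\dots,k_s$ with sum $2E\le6D$. Counting pairings of half-edges gives
$$\sum_F\frac1{F!}\le\frac{(2E-1)!!}{\prod_ik_i!}\le\frac{2^EE!}{\prod_ik_i!}.$$
There are at most $n^s/s!$ vertex sets, and $E!/s!\le\prod_i(3D)^{(k_i-2)_+/2}$. The sum is therefore at most a constant times
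$$\sum_{s\ge0}\Big[\sqrt{2n}\,w_1+w_2+\sum_{k\ge3}2^{k/2}\Big(\frac{3D}n\Big)^{(k-2)/2}w_k\Big]^s .$$
The bracket is $\tau+o(1)$. This proves (5).

*Step 4: averaging over $\xi$.* Since $M_c\ge n$, the probability that $\xi$ is not good is $\exp(-\Omega(n^{1/5}))$. We always have $\|\kappa_\xi\|\le n^{O(D)}(1+\max_c\xi(c))^{3D}$, and (4) gives $\mathbb E\,\xi(c)^{6D}\le e^{6D}$. By Cauchy–Schwarz, the functions $\xi$ that are not good contribute $o(1)$.

Put $z_c=(Y_c-M_c)/\sqrt{M_c}$, with one coordinate for each pair $\{c,\bar c\}$. Since $M_cn^{-6/5}\to0$, Stirling's formula bounds the density of $z$ on the good event by $Ce^{-\|z\|^2/2}$. On that event $\xi(c)-1=-z_c/\sqrt{M_c}+O(n^{-4/5})$. By Cauchy–Schwarz,
$$\frac{n^2r\Delta^2}4\le\frac{n^2r}4\,\|z\|^2\sum_{\{c,\bar c\}}\frac{4\pi_c^2}{M_c}+o(1)\le\frac{\phi^2}2\|z\|^2+o(1).$$
As $\phi<1$, the square root of the bound (5) has bounded expectation on the good event. ∎

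## 5. Proofs of main results

### 5.1. Noise bounds and cleanup

In Sections 5.1–5.3, fix $C^*$ with $\big||C^*|-K\big|<\sqrt{3K\log n}$, and let $\sigma$ be its indicator. A random $C^*$ satisfies this bound with high probability. Write
$$B=\frac{\theta_n}K\sigma\sigma^\top+W,\qquad \theta_n=\frac{K(p-q)}{\sqrt d}\to\theta .$$
Then $W$ equals $(A-\mathbb EA)/\sqrt d$ plus a diagonal matrix of norm $o(1)$. Let $d_i$ and $\tilde d_i$ be the degrees in $G$ and $\tilde G$.

**Lemma 4.**

(a) With high probability, $\|W\|\le2+o(1)$ and $\max_id_i\le2d$. Also $\sum_i(d_i-d)^4=O_P(nd^2)$.

(b) For every $\epsilon>0$ there is $\alpha>0$ such that the following holds with high probability. All $a,a'\in[-1,1]^n$ with squared norms at most $2K$ and at most $\alpha n$ nonzero entries satisfy $|a^\top Wa'|\le\epsilon K$. All $X\succeq0$ with $X_{ii}\le1$, $\operatorname{tr}X\le2K$ and at most $\alpha n$ nonzero rows satisfy $|\langle W,X\rangle|\le2\epsilon K$.

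*Proof.* We use [21, Theorem 3.2 and (2.4)]: if the edges are independent, their probabilities have the same order, and the largest expected degree $d'$ satisfies $d'\gg\log n$, then $\|A-\mathbb EA\|\le(2+o(1))\sqrt{d'}$ with high probability. Here $d'\sim d$. The rest of (a) follows from the Chernoff and Markov inequalities.

For fixed $a,a'$, the form $a^\top(A-\mathbb EA)a'$ is a sum of independent centered terms bounded by $2$, with total variance at most $8pK^2$. Since $K\sqrt d\asymp n$, Bernstein's inequality gives $\mathbb P\{|a^\top Wa'|>\epsilon K/2\}\le2e^{-\Omega(\epsilon^2n)}$ for $\epsilon\le1$. The admissible vectors have a net of radius $\epsilon\sqrt K/20$ and size at most $\binom n{\lfloor\alpha n\rfloor}(C/\epsilon)^{\alpha n}$. For small $\alpha$, a union bound and (a) give the first claim. The second follows from Grothendieck's inequality, whose constant is less than $2$, applied to the matrix $(W_{ij}\sqrt{X_{ii}X_{jj}})$. ∎

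**Lemma 5** (Cleanup). For every $\delta\in(0,1)$ there is $\alpha>0$ such that the following holds with high probability. For every adversary, and every $U$ with $|U|\le\alpha n$ and $|U\cap C^*|\ge\delta K$, Algorithm 3 misclassifies $o(K)$ vertices.

*Proof.* Consider one pass of step 1, with $\epsilon$ and $\alpha$ as in Lemma 4(b). A $k$-subset of $U\cap C^*$ gives a feasible point of value at least $\theta_nk^2/K-\epsilon K$, because its edges are intact. Since $\tilde B\le B$ and $X\ge0$ entrywise, the maximizer satisfies
$$\langle\tilde B,X\rangle\le\langle B,X\rangle\le\frac{\theta_nk}K\sum_{i\in C^*}X_{ii}+2\epsilon K .$$
Hence $\sum_{i\in C^*}X_{ii}\ge k-4\epsilon K/(\theta\delta')$, while $\operatorname{tr}X\le k$. For small $\epsilon$, the new set satisfies
$$|U|\le4K,\qquad |U\cap C^*|\ge\delta'K/2,\qquad |U\setminus C^*|\le16\epsilon K/(\theta\delta'^2).$$
The second pass starts from a set of size $o(n)$, so $\epsilon$ may then be arbitrarily small. It ends with $|U\cap C^*|\ge\delta K/4$ and $|U\setminus C^*|=o(K)$.

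If $V\subset\hat C\setminus C^*$ and $|V|\le K$, then
$$\mathbf 1_V^\top W\mathbf 1_U\ge\frac{|V||U|(p-q)}{2\sqrt d}=\Omega(|V|).$$
If $V=C^*\setminus\hat C$, then the edges from $V$ to $U\cap C^*$ are intact. Since $p/q>1$ is fixed,
$$\mathbf 1_V^\top W\mathbf 1_{U\cap C^*}\le\frac{|V|}{\sqrt d}\Big(\frac{p+q}2|U|-p|U\cap C^*|\Big)=-\Omega(|V|).$$
In both cases Lemma 4(b) forces $|V|=o(K)$. ∎

### 5.2. Proof of Theorem 1(i)

Set $s_1=\theta$ and $s_{t+1}=\theta\,\mathbb Ef_t(Z+s_t)$. For $t\ge1$, we take $f_t$ smooth and compactly supported, with $\mathbb Ef_t(Z)^2=1$. Since $\mathbb Ef(Z+s)=\mathbb E[f(Z)e^{sZ-s^2/2}]$, the supremum of this mean over such $f$ is $e^{s^2/2}\ge\sqrt e\,s$. As $\theta\sqrt e>1$, the $f_t$ can be chosen so that $s_t\to\infty$.

Take $\delta=1/2$, take $\alpha$ from Lemma 5, and fix $T$ with $\mathbb P\{Z\ge s_T-2\}<\alpha/2$.

*Ideal messages.* On the uncorrupted graph $G$, define
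$$h^{t+1}_{i\to j}=\frac1{\sqrt d}\Big(\sum_{\ell\in\partial i\setminus\{j\}}f_t(h^t_{\ell\to i})-d\mu_t\Big).$$
Define $h_i^{t+1}$ in the same way, summing over all neighbors. The constant $\mu_t$ is the mean of $f_t(h^t)$ at the root of the following tree. The root has a $\mathrm{Bern}(\rho)$ label. Every vertex has $\mathrm{Pois}(d)$ children with independent $\mathrm{Bern}(\rho)$ labels. A vertex with label $1$ has $\mathrm{Pois}(K(p-q))$ further children with label $1$.

By induction and the central limit theorem for compound Poisson sums, $h^t$ at the root converges in law to $Z$ given label $0$. Given label $1$, it converges to $Z+s_t$.

The coupling lemma of [1, Appendix C] states that, when $(2+np)^T=n^{o(1)}$, the labeled depth-$T$ neighborhood of a uniform vertex can be coupled to this tree with failure probability $n^{-1/2+o(1)}$. Consider the average over vertices of a bounded function of that neighborhood. Changing one edge affects a set of vertices whose size has second moment $d^{O(T)}$. By the Efron–Stein inequality, the average has variance $n^{-1+o(1)}$. Since $\rho=n^{-o(1)}$, with high probability
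$$\big|\overline{f_t(h^t)}-\mu_t\big|\le n^{-1/3},\quad \#\{i:h^T_i\ge s_T-2\}\le\frac{\alpha n}2,\quad \#\{i\in C^*:h^T_i\ge s_T-1\}\ge\frac{3K}4.\tag{8}$$

*Comparison with the algorithm.* We have $h^t_{\ell\to i}=h^t_\ell-f_{t-1}(h_i^{t-1})/\sqrt d+O(1/d)$. Taylor expansion and the degree bound give
$$h_i^{t+1}=\frac{(Af_t(h^t))_i-d\mu_t}{\sqrt d}-f_{t-1}(h_i^{t-1})\frac{(Af_t'(h^t))_i}d+O(d^{-1/2}).$$
Substitute $A=\sqrt d\,B+q\mathbf 1\mathbf 1^\top$, and use $\|B\|=O(1)$ and (8). This yields $h^1=B\mathbf 1$ and
$$h^{t+1}=Bf_t(h^t)-\overline{f_t'(h^t)}\,f_{t-1}(h^{t-1})+\varepsilon^t,\qquad \|\varepsilon^t\|^2=O(n/d+n^{1/3}d)=o(K).\tag{9}$$

We claim that $\sum_i\min\{1,(\tilde h_i^t-h_i^t)^2\}=o(K)$ for $t\le T$. For any bounded vector $u$,
$$\|(\tilde B-B)u\|_1=O(bn/\sqrt d)=o(K).$$
This proves the claim for $t=1$. Suppose it holds up to time $t$. For $t'\le t$ and bounded Lipschitz $f$, we then have $\|f(\tilde h^{t'})-f(h^{t'})\|^2=o(K)$, and the averages of these two vectors differ by $o(\sqrt{K/n})$. Subtract (9) from the update in Algorithm 1. The difference is $(\tilde B-B)f_t(\tilde h^t)$ plus a vector of squared norm $o(K)$. This proves the claim at time $t+1$.

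Thus $|\tilde h_i^T-h_i^T|\le1/2$ for all but $o(K)$ vertices. By (8), $|U|\le\alpha n$ and $|U\cap C^*|\ge K/2$. Lemma 5 completes the proof. ∎

### 5.3. Proof of Theorem 1(ii)–(iv)

Let $L=\min\{\log d,(d^{s}/b)^{1/4}\}$, with $s=1/2$ in case (ii) and $s=3/4$ in case (iii). Then $L\to\infty$ and $L^2b=o(d^s)$. Define $\mathrm{val}_B$ like $\mathrm{val}_{\tilde B}$, with $B$ in place of $\tilde B$.

*Effect of the deletions.* We show that every feasible point satisfies
$$\mathrm{val}_{\tilde B}\le\mathrm{val}_B+o(K),\quad\text{with equality up to }o(K)\text{ if }x\text{ is supported on }C^*.\tag{10}$$
The terms $\langle x_i,x_j\rangle$ have this property because they are nonnegative and edges inside $C^*$ are intact. This settles case (iv).

In cases (ii) and (iii), $\sum_j|d_j-d|\le\sqrt{nd}\,\|B\mathbf 1\|=O(n\sqrt d)$. By the choice of $U_0$, every $i\notin U_0$ satisfies
$$d-\tilde d_i\le\frac Ln\sum_j|d-\tilde d_j|=O\big(L(b+\sqrt d)\big).$$
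The terms $\langle x_i,y_j\rangle$ change by at most $2L\sqrt{\rho/d}\,\sum_i\|x_i\|^2(d_i-\tilde d_i)$. By Hölder's inequality, this is at most
$$2L\sqrt{\rho/d}\,\Big[O\big(KL(b+\sqrt d)\big)+(2K)^{3/4}\Big(\sum_i(d_i-d)^4\Big)^{1/4}\Big].$$
Since $\sqrt{\rho/d}\asymp d^{-3/4}$, the bound is $O(KL^2(b+\sqrt d)/d^{3/4})+O_P(KL\rho^{1/4})=o(K)$.

The terms $\langle y_i,y_j\rangle$ multiply $\tilde B$ only in case (ii). They change by at most $2bnL^2\rho/\sqrt d=o(K)$. This proves (10).

*A large value forces overlap.* By Lemma 4(a),
$$\sum_{i,j}W_{ij}\langle u_i,v_j\rangle\le\gamma\sum_i\|u_i\|^2+\gamma^{-1}\sum_i\|v_i\|^2+o(K).$$
Also $\|\sum_{i\in C^*}y_i\|=o(K)$. With (10), every feasible point therefore satisfies
$$\mathrm{val}_{\tilde B}\le\frac{\theta_n}K\Big\|\sum_{i\in C^*}x_i\Big\|^2+o(K)\le\theta\sum_{i\in C^*}\|x_i\|^2+o(K).\tag{11}$$

*A point of large value.* We use one-dimensional vectors, starting from $x=\sigma$. By Lemma 4(b), $\sigma^\top B\sigma=\theta K+o(K)$. Let $O=[n]\setminus C^*$ and $g=(B\sigma)_O/\sqrt\rho$. The entries of $g$ are independent and centered, with variance $1+o(1)$ and bounded fourth moment. They are independent of $B_{OO}$. We choose $y$ supported on $O$.

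In case (iv), $y=0$ and $\mathrm{val}_B=(\theta-2)K+o(K)$.

In case (iii), take $y=\sqrt\rho\,g/\theta$. Then $u^\top Bv=\theta\gamma^2K+o(K)$ and $\|v\|^2=\gamma^2K+o(K)$. Hence
$$\mathrm{val}_B=\gamma\big(\sqrt{\lambda+1}-2\big)K+o(K).$$

In case (ii), let $z=\theta+1/\theta>2$ and $\mathcal R=(z\,\mathrm{Id}-B_{OO})^{-1}$, and take $y=\sqrt\rho\,\mathcal Rg$. By Lemma 4(a), $\|\mathcal R\|=O(1)$. Since $d\to\infty$ and $q\to0$, the empirical spectral law of $B_{OO}$ converges to the semicircle law on $[-2,2]$ [22]. Thus $n^{-1}\operatorname{tr}\mathcal R\to1/\theta$. Given $B_{OO}$, the form $n^{-1}g^\top\mathcal Rg$ has variance $O(1/n)$, so it has the same limit. Using $\sqrt\rho\,g+B_{OO}y=zy$, we find
$$v^\top Bv=\sigma^\top B\sigma+\rho\,g^\top\mathcal Rg+z\|y\|^2=z\|v\|^2+o(K).$$
Hence $\mathrm{val}_B\ge(z-2)K-o(K)$.

In each case there are constants $c_0,C_0>0$ such that, with high probability, $\mathrm{val}_B\ge3c_0K$ and $\|y\|^2\le C_0K$. Given $B_{OO}$ with $\|B_{OO}\|\le2+o(1)$, each $y_j$ has fourth moment $O(\rho^2)$. Setting to zero the entries with $|y_j|>L\sqrt\rho$ therefore removes squared norm $O_P(K/L^2)=o(K)$.

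If $|U_0\cap C^*|\ge\delta K$, then $|U\cap C^*|\ge\delta K$ already. Otherwise, replace $x$ by the indicator of $C^*\setminus U_0$. The point is now feasible, and $\mathrm{val}_B$ has changed by $O(\sqrt\delta K)$. For a small constant $\delta$, (10) shows that the optimum is at least $2c_0K$. By (11), the maximizer has $\sum_{i\in C^*}\|x_i\|^2\ge c_0K/\theta$. This again gives $|U\cap C^*|\ge\delta K$ when $\delta$ is small.

Finally, $|U|\le|U_0|+2K/\delta=o(n)$, so Lemma 5 applies. ∎

### 5.4. Proof of Theorem 3

Let $\bar G$ have independent Poisson multiplicities, with mean $\bar p$ inside $C^*$ and $\bar q$ elsewhere. Its underlying simple graph has the law of $G$. We couple $\mathcal M$ to $\bar G$, using the same labels and the same edges inside $C^*$.

The class sizes, slot totals and edge totals below have mean at least $n^{1-o(1)}$. Each is Poisson, binomial, hypergeometric, or a sum of independent variables dominated by $\mathrm{Pois}(m)$. Outside a negligible event, each is within a factor $1\pm n^{-1/4}$ of its conditional mean.

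*Step 1: Poisson slots give Poisson edges.* Suppose the vertices of a class $V$ have independent $\mathrm{Pois}(\nu)$ numbers of slots of color $c$. Suppose also that those of $V'$ independently have $\mathrm{Pois}(\nu')$ slots of color $\bar c$. Given the number of matched pairs, their endpoints are independent and uniform on $V\times V'$. That number is $(1+O(n^{-1/4}))|V||V'|\nu\nu'/M_c$. Outside a negligible event, the matched pairs can therefore be embedded in a Poisson process on $V\times V'$ with rate $(1+n^{-1/5})\nu\nu'/M_c$.

*Step 2: adding slots.* Put $\epsilon=b/(4d)$. We add slots at outside vertices to reach the situation of Step 1. If indices are assigned to the enlarged set of slots, the original slots still have uniform distinct indices. Adding slots therefore only adds edges.

In case I, the counts are already independent Poisson variables given the labels.

In case III, the counts at an outside vertex have density in $[1/L,L]$ relative to a product of Poisson laws with means $\Omega(\sqrt d)$. Since $\epsilon d^{1/4}\gg\log L$, Lemma 7 dominates them by independent Poisson variables whose means are larger by the factor $e^\epsilon$.

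In case II, the counts of colors $01$ and $10$ are independent Poisson variables given the labels. We couple those edges first. Then we condition on that coupling and on $(X,a)$ at every outside vertex. Without the mark, $N-X$ is Poisson and independent of $X$. The probability of each mark given $(X,N)$ lies in $[1/(JL),1]$. So the outer counts have a density, relative to a product of Poisson laws with means $\Omega(d)$, whose supremum is at most $JL^3$ times its infimum. Since $\epsilon\sqrt d\gg\log L$, Lemma 7 applies again. The dominating means depend only on the mark.

Each mark has probability $(1+o(1))/J$, and $\epsilon\to0$. The enlarged slot sets thus overflow only with negligible probability.

*Step 3: comparing rates.* For a pair with one end in $C^*$, the rate $\nu\nu'/M_c$ is at most
$$e^\epsilon\,\frac{r\,\pi_{10}}{\rho(1-\rho)}\le e^\epsilon r .$$
For a pair of outside vertices with marks $a,a'$, the total rate from the two signs is at most
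$$e^{2\epsilon}\,r\,\frac{\pi_{00}}{(1-\rho)^2}\Big(1-\frac{\theta g_ag_{a'}}{\sqrt d}\Big).$$
Here $\pi_{00}/(1-\rho)^2=1+O(1/d)$. The last factor is $1$ in cases I and III, and $1+o(b/d)$ in case II. Both rates are therefore at most $\bar q(1-b/(3d))$, which leaves room for the factor $1+n^{-1/5}$.

Add independent edges to bring every rate up to $\bar q$. In case II, the resulting outside edges have the same law for every value of the conditioning. They are thus independent of the edges touching $C^*$. We have constructed $\bar G$ with the correct law, and $\mathcal M\subset\bar G$ outside a negligible event.

*Step 4: the budget.* The original slots form $(1+O(n^{-1/4}))\,n^2r(1-\pi_{11})/2$ matched pairs. The number of loops among them is dominated by a Poisson variable of mean $O(d)$, so it is $o(n)$ outside a negligible event. The number of edges of $\bar G$ missing from $\mathcal M$ is at most
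$$\tfrac12n^2(\bar q-r)+\tfrac12n^2r\pi_{11}+o(n)=\big(\tfrac12+o(1)\big)bn+O(n)\le bn .$$

Given $(C^*,G)$, the adversary samples the rest of this coupling from its conditional law. It outputs the simple graph underlying $\mathcal M$ if that is a permitted output, and $G$ otherwise. Its law $\mathbb P$ is within negligible total variation distance of $\mathbb P'$. A degree-$D$ polynomial of unit norm under $\mathcal G(n,q_0)$ is bounded by $n^{O(D)}$. Lemmas 2 and 3 now give $\mathrm{Adv}_D(\mathbb P,\mathcal G(n,q_0))=O(1)$.

*Step 5: recovery gives a test.* Accept if $K/2\le|\hat C|\le2K$ and $\hat C$ has edge density at least $(p+q)/2$. Under $\mathbb P$, weak recovery and Lemma 4(b) give density at least $(1-o(1))p$. Under $\mathcal G(n,q_0)$, a fixed set of such a size reaches density $(p+q)/2$ with probability $e^{-\Omega(K^2q)}=e^{-\Omega(n)}$. There are only $e^{o(n)}$ such sets. ∎

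## Appendix A. Balancing and domination

**Lemma 6.** If $L\to\infty$ and $N\min_cQ(c)\to\infty$, then the minimum of (1) tends to zero.

*Proof.* Let $f_1,\dots,f_k$ be an orthonormal basis of the mean-zero functions under $Q$. Put $\zeta=N^{-1/2}\sum_j(f_1,\dots,f_k)(c_j)$. Under $Q^{\otimes N}$, Lindeberg's theorem shows that $\zeta$ converges to a standard normal vector.

Fix $\eta\in(0,1)$. For each open orthant, condition $Q^{\otimes N}$ on $\zeta$ lying in that orthant with $\|\zeta\|\le\eta$. These conditional laws are exchangeable, and their densities are bounded in terms of $\eta$. Their means lie one in each orthant, so some mixture of them has $\mathbb E\zeta=0$. By exchangeability, this mixture has all marginals equal to $Q$.

Mix it with $Q^{\otimes N}$, giving the latter weight $\eta^2$. The density lies in $[1/L,L]$ for large $L$, and (1) is at most $2\eta^2$. ∎

**Lemma 7.** Let $\mu_s=\bigotimes_c\mathrm{Pois}(e^sm_c)$ be a finite product with $m_*=\min_cm_c\ge1$. Suppose $\nu$ has density $\ell$ relative to $\mu_0$, and $\sup\ell/\inf\ell\le\exp(\epsilon\sqrt{m_*}/4)$. Then there is a coupling of $X\sim\nu$ and $X'\sim\mu_\epsilon$ with $X\le X'$ in every coordinate.

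*Proof.* Let $X\sim\mathrm{Pois}(a)$ with $a\ge1$. Its fourth central moment is at most $4a^2$, so Hölder's inequality gives $\mathbb E|X-a|\ge\sqrt a/2$. Let $f$ be a nonconstant nondecreasing indicator function of $X$. Either $\{f=1\}\subset\{X>a\}$ or $\{f=0\}\subset\{X\le a\}$. In both cases,
$$\frac{\operatorname{cov}(f,X)}{\operatorname{var}f}=\mathbb E[X\mid f=1]-\mathbb E[X\mid f=0]\ge\tfrac12\mathbb E|X-a|\ge\frac{\sqrt a}4 .$$

Now let $\mathcal U$ be an increasing event and put $u(s)=\mu_s(\mathcal U)$. Apply the last bound in each coordinate, and then the Efron–Stein inequality:
$$u'(s)=\sum_c\operatorname{cov}(\mathbf 1_{\mathcal U},X_c)\ge\frac{\sqrt{m_*}}4\,u(s)\big(1-u(s)\big).$$
Passing from $\mu_0$ to $\mu_\epsilon$ multiplies the odds of $\mathcal U$ by at least $\exp(\epsilon\sqrt{m_*}/4)$. Passing from $\mu_0$ to $\nu$ multiplies them by at most $\sup\ell/\inf\ell$. Hence $\nu(\mathcal U)\le\mu_\epsilon(\mathcal U)$, and Strassen's theorem supplies the coupling. ∎

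## Appendix B. Exact recovery and comparison with information limits

*Proof of Theorem 2.* The definition of $\tau^*$ also gives $I=\tau^*\log(\tau^*/p)-\tau^*+p$. By the Chernoff and union bounds, there is a constant $\eta>0$ such that the following holds in $G$ with high probability. Every community vertex has at least $K(\tau^*+\eta q)$ neighbors in $C^*$. Every other vertex has at most $K(\tau^*-\eta q)$.

Start from the estimate of Theorem 1. Repeatedly replace the current set $V$ by the set of vertices having at least $K\tau^*$ neighbors in $V$ in the graph $\tilde G$. The adversary adds no edges and deletes none inside $C^*$. Therefore a vertex misclassified by this step has, in $G$, at least $\eta Kq$ neighbors in $V\triangle C^*$.

Suppose $|V\triangle C^*|=s$ with $1\le s\le\epsilon K$, and the step misclassifies at least $s/2$ vertices. Then some $2s$ vertices span at least $\eta Kqs/4$ edges of $G$. The probability that such a set exists is at most
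$$n^{2s}\Big(\frac{8e\,sp}{\eta Kq}\Big)^{\eta Kqs/4}.$$
The hypothesis implies $Kq=\Omega(\log n)$, so this is at most $n^{-s}$ for a small constant $\epsilon$. With high probability every step halves the error, and $\lceil\log_2n\rceil$ steps give $C^*$. ∎

Without a bound on running time, weak recovery is possible for every $\lambda>0$ and every $b$. Let $k=\lfloor K-\sqrt{3K\log n}\rfloor$, and let $V$ be a densest $k$-set of $\tilde G$. Comparing $V$ with a $k$-subset of $C^*$ and applying Lemma 4(b) gives $|V\cap C^*|^2\ge k^2-o(K^2)$. The voting step above then attains the information limit of exact recovery.

Finally, suppose $K=\rho_0n/\log n$. In the notation of [1], the information limit of exact recovery is $\lambda=\rho_0/(e\rho_{\rm BP})$. Let $\lambda^*\in\{1/e,1,3,4\}$ be the threshold for the given budget. By Theorem 2, this limit is attained in polynomial time when $\rho_0\ge e\lambda^*\rho_{\rm BP}$. For smaller $\rho_0$, Theorem 3 and [6] give a range of $\lambda$ in which exact recovery is possible but weak recovery is hard in the low-degree sense. As the budget grows, the point where the statistical and computational limits separate moves from $\rho_{\rm BP}$ to $e\rho_{\rm BP}$, then to $3e\rho_{\rm BP}$, and finally to $4e\rho_{\rm BP}$.
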